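\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{label=\textup{(\roman*)},itemsep=0pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\knn}{{k\in\NN}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\xb}{\overline{x}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\parl}{par}
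\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}
\allowdisplaybreaks

\title{\textsf{\textbf{Accelerated Proximal Gradient Methods\\
beyond the affine-quadratic case:\\
When acceleration preserves strong convergence}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moursi--Naguib--Pavlovic--Vavasis proved that, for affinely constrained least
squares, the accelerated proximal gradient (APG) method inherits the strong
convergence of the proximal gradient method (PGM). Bartz--Bauschke--Gao--Moursi
removed their closedness assumptions, and Bauschke--Tung found a problem on which
both methods converge only weakly. We determine when the inheritance holds for
general convex problems. For a nondecreasing parameter sequence $(t_k)$, strong
convergence of APG from all starting points is equivalent to that of PGM,
\emph{on every problem}, if and only if
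$\limsup t_k^2/(t_0+\dots+t_k)<1$. The original FISTA parameters violate this
condition. For them too the equivalence holds whenever the objective is flat near
one minimizer. This covers alternating projections between intersecting closed
convex sets, and gives strong convergence to the solution nearest the starting
point for affinely constrained problems with a nonquadratic loss.
\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}\label{eq:X}
\boxed{\text{$(X,\scal{\cdot}{\cdot})$ is a real Hilbert space, whose norm is
written $\norm{\cdot}$,}}
\end{equation}
and the data of the problem satisfy
\begin{equation}\label{eq:data}
\boxed{\begin{aligned}
&f\colon X\to\RR\text{ is convex and has a $\beta$-Lipschitz gradient, }\beta>0,\\
&g\colon X\to\left]-\infty,+\infty\right]\text{ is proper, lower semicontinuous
and convex,}\\
&F:=f+g\text{ has a minimizer.}
\end{aligned}}
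\end{equation}
Put $S:=\argmin F$ and $\mu:=\min F(X)$. PGM is the Picard iteration of
\begin{equation}
T:=\prox_{\frac1\beta g}\big(\Id-\tfrac1\beta\nabla f\big).
\end{equation}
APG starts from $y_0:=x_0\in X$ and computes
\begin{equation}\label{eq:APG}
x_{k+1}=Ty_k,\qquad y_{k+1}=x_{k+1}+\alpha_k(x_{k+1}-x_k),\qquad
\alpha_k:=\frac{t_k-1}{t_{k+1}}.
\end{equation}
Here $(t_k)_\knn$ is a \emph{parameter sequence}, by which we mean that for all
$j\le k$ in $\NN$
\begin{equation}\label{eq:t}
t_k\ge t_0=1,\qquad t_{k+1}^2-t_{k+1}\le t_k^2,\qquad t_j\le 2t_k .
\end{equation}
The first two conditions give $t_{k+1}\le t_k+1\le 2t_k$ and $t_k\le k+1$. The
third is therefore automatic if $(t_k)_\knn$ is nondecreasing, and also if
$t_k\ge(k+2)/2$, as is assumed in \cite{BBGM} and \cite[Section~3]{MNPV}.
PGM is the case $t_k\equiv1$. We call a method \emph{strongly convergent} on a
given problem if $(x_k)_\knn$ converges in norm for \emph{every} $x_0\in X$.

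Our results involve one property of the parameters and one of the objective.
Set $\sigma_k:=\sum_{j<k}t_j$. Summing the second condition in \eqref{eq:t}
gives $t_k^2\le\sigma_{k+1}$.

\begin{definition}\label{def:main}
A parameter sequence is \emph{noncritical} if
\begin{equation}\label{eq:noncrit}
\limsup_{k\to\infty}\frac{t_k^2}{t_0+\dots+t_k}<1,
\end{equation}
and \emph{critical} otherwise. The function $F$ is \emph{flat} if there are
$\xb\in S$ and $\theta,\kappa\in\left]0,1\right[$ such that
\begin{equation}\label{eq:flat}
F\big(\xb+\theta(x-\xb)\big)-\mu\le\kappa\theta\,\big(F(x)-\mu\big)
\quad\text{for all $x$ in a neighbourhood of $\xb$.}
\end{equation}
\end{definition}

Convexity alone yields \eqref{eq:flat} with $\kappa=1$.

\begin{example}\label{ex:t}
Suppose that $t_k\ge(k+2)/2$ for all $k$, as for the original parameters of
Nesterov \cite{Nest83} and of FISTA \cite{BT}. Since
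$t_{k+1}\le t_k+\frac12+\frac1{8t_k}$, we have $t_k/k\to\frac12$, and the
sequence is critical. For the Chambolle--Dossal rule $t_k=1+k/(\alpha-1)$,
$\alpha\ge3$ \cite{ChD}, the quotient in \eqref{eq:noncrit} tends to
$2/(\alpha-1)$, so the rule is noncritical exactly when $\alpha>3$. The condition
$t_{k+1}^2-t_k^2\le mt_{k+1}$ with $m<1$, used in \cite{AC}, implies
\eqref{eq:noncrit} and is strictly stronger: alternate the updates
$t_{k+1}=t_k$ and $t_{k+1}^2-t_{k+1}=t_k^2$.
\end{example}

\paragraph{Earlier and recent work.}
Convergence of the iterates for the original parameters is due to Jang--Ryu
\cite{JR} and, weakly in Hilbert space, to Bo\c{t}--Fadili--Nguyen \cite{BFN}.
Moursi--Naguib--Pavlovic--Vavasis \cite[Theorem~5.4]{MNPV} treated
$f=\frac12\norm{A(\cdot)-b}^2$ and $g=\iota_U$, with $U$ a closed affine
subspace. By comparing APG with PGM, they obtained $x_k\to P_Sx_0$ when
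$\operatorname{ran}A$ and $\ker A+\parl U$ are closed.
Bartz--Bauschke--Gao--Moursi \cite[Theorems~3.2 and~4.1]{BBGM} removed both
assumptions; see also \cite{Neu} for the accelerated Landweber iteration. These
proofs need $T$ to be affine. On the negative side, Bauschke--Tung \cite{BTu}
constructed a cone and a hyperplane for which neither alternating projections nor
their accelerations converge strongly.

For even objectives, strong convergence is known for the subgradient flow
\cite{Bruck} and for inertial schemes damped more heavily than Nesterov's
\cite{ACPR,AC}. The idea of transferring strong convergence between two methods
is classical for the proximal point algorithm and the subgradient flow; see
G\"uler \cite{Guler} and the survey \cite{PS}.

\paragraph{Contribution.}
We extend the comparison of APG with PGM in \cite{MNPV} to operators $T$ that are
not affine, and we find how far it can be extended.
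\begin{enumerate}[label=\fbox{R\arabic*}]
\item If the parameter sequence is nondecreasing and noncritical, then on every
problem \eqref{eq:data} APG is strongly convergent if and only if PGM is
(Theorem~\ref{thm:main}).
\item If $F$ is flat, the same is true for every parameter sequence, including
that of FISTA. The limit is $P_Sx_0$ whenever $S$ is affine. In particular,
\cite[Theorem~4.1]{BBGM} extends to nonquadratic losses
(Corollary~\ref{cor:affine}).
\item Condition \eqref{eq:noncrit} is necessary. For \emph{each} critical
sequence there is a smooth convex function on $\ell^2$ for which gradient descent
is strongly convergent and APG is not (Theorem~\ref{thm:example}). In contrast to
\cite{BTu}, the failure is caused by the acceleration itself.
\end{enumerate}

\begin{remark}
Under its closedness assumptions, \cite[Theorem~5.4]{MNPV} admits any real
coefficients $\alpha_k$ for which $F(x_k)\to\mu$. Our identification of the limit
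(Lemma~\ref{lem:limit}) holds for arbitrary real coefficients, but our
convergence results assume \eqref{eq:t}.
\end{remark}

\noindent\textbf{Organization and Notation.}
Section~\ref{sec:frame} contains a comparison principle for sequences of Fej\'er
type. Sections~\ref{sec:fejer} and~\ref{sec:sum} verify its hypotheses for APG.
The main theorem is in Section~\ref{sec:strong} and the counterexample in
Section~\ref{sec:example}. Three proofs are deferred to the appendices. We write
$\iota_C$ and $P_C$ for the indicator function and the projector of a set $C$,
and $\parl U:=U-U$. For other notation, see \cite{BC}.

\section{A general framework for comparing sequences of Fej\'er type}
\label{sec:frame}

Here $\Phi\colon X\to[0,+\infty]$ is an arbitrary function.

\begin{definition}
A sequence $(u_k)_\knn$ in $X$ is \emph{$\Phi$-Fej\'er}, with real
\emph{weights} $h_k\ge1$ and real \emph{corrections} $\omega_k\ge0$, if
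\begin{equation}\label{eq:fejer}
(\forall\knn)(\forall v\in X)\qquad
\norm{u_{k+1}-v}^2+\omega_{k+1}\le\norm{u_k-v}^2+\omega_k+h_k\Phi(v).
\end{equation}
Its \emph{cost} is $\sum_\knn h_k\Phi(u_k)$.
\end{definition}

Since the corrections do not depend on $v$, each of two such sequences can
supply the test points for the other.

\begin{theorem}\label{thm:match}
Let $(u_k)_\knn$ and $(u'_n)_{n\in\NN}$ be $\Phi$-Fej\'er, with weights
$h_k,h_n'$, corrections $\omega_k,\omega_n'$ and finite costs $C,C'$. Let
$\Delta>0$ satisfy
\begin{equation}\label{eq:Delta}
\norm{u_0-u_0'}^2+\omega_0+\omega_0'+2\sqrt{CC'}<\Delta^2.
\end{equation}
Then there is a path in $\NN\times\NN$ that starts at $(0,0)$ and raises one
coordinate by $1$ at each step, such that both coordinates tend to infinity and
$\norm{u_k-u_n'}<\Delta$ at every point $(k,n)$ of the path.
\end{theorem}

\begin{proof}
Pick $\phi_k>\Phi(u_k)$ and $\phi_n'>\Phi(u_n')$ such that
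$D:=\sum h_k\phi_k$ and $D':=\sum h_n'\phi_n'$ are finite and \eqref{eq:Delta}
still holds with $DD'$ in place of $CC'$. Set $\lambda:=\sqrt{D'/D}$. From
$(k,n)$, move to $(k+1,n)$ if $\phi_n'\le\lambda\phi_k$, and to $(k,n+1)$
otherwise. The sequences $(\phi_k)$ and $(\phi_n')$ are positive and tend to $0$,
so neither coordinate is eventually constant.

Consider $V(k,n):=\norm{u_k-u_n'}^2+\omega_k+\omega_n'$. By \eqref{eq:fejer}, a
step of the first kind raises $V$ by at most
$h_k\Phi(u_n')\le\lambda h_k\phi_k$, and a step of the second kind by at most
$h_n'\Phi(u_k)\le h_n'\phi_n'/\lambda$. Each value of $k$, and each value of $n$,
is left exactly once. Along the path we thus have
\[
V\le V(0,0)+\lambda D+D'/\lambda=V(0,0)+2\sqrt{DD'}<\Delta^2. \qedhere
\]
\end{proof}

\begin{corollary}\label{cor:transfer}
Let $(u_k)_\knn$ be $\Phi$-Fej\'er with finite cost, and let $M\ge0$. Suppose
that each $u_m$ is the initial term of a norm convergent $\Phi$-Fej\'er sequence
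with initial correction $0$ and cost at most $M$. Then $(u_k)_\knn$ converges in
norm.
\end{corollary}

\begin{proof}
Taking $v=u_k$ in \eqref{eq:fejer} gives
$\omega_{k+1}\le\omega_k+h_k\Phi(u_k)$, so $(\omega_k)_\knn$ converges. The tail
$(u_k)_{k\ge m}$ is $\Phi$-Fej\'er with corrections
$\omega_k-\inf_{l\ge m}\omega_l$. Its initial correction and its cost both tend
to $0$ as $m\to\infty$. Given $\Delta>0$, we may therefore fix $m$ so large that
Theorem~\ref{thm:match} applies to this tail and to the convergent sequence
issued from $u_m$. If $w$ is the limit of the latter, then
$\limsup_k\norm{u_k-w}\le\Delta$. As $\Delta$ is arbitrary, $(u_k)_\knn$ is a
Cauchy sequence.
\end{proof}

\section{The Fej\'er property of the iterates of APG}
\label{sec:fejer}

From now on,
\begin{equation}
\boxed{\Phi:=\tfrac2\beta(F-\mu).}
\end{equation}
We need the prox-gradient inequality of \cite[Lemma~2.3]{BT} with one additional
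term.

\begin{fact}\label{fact:pg}
Let $y,v\in X$ and set
$r(y):=y-Ty-\frac1\beta\big(\nabla f(y)-\nabla f(Ty)\big)$. Then
\begin{enumerate}
\item $\Phi(Ty)+\norm{Ty-v}^2+\norm{r(y)}^2\le\Phi(v)+\norm{y-v}^2$;
\item $\Phi(Ty)\le\Phi(v)+2\scal{r(y)}{Ty-v}$.
\end{enumerate}
\end{fact}

\begin{proof}
This is verified in Appendix~\ref{app:A}.
\end{proof}

Let $(x_k)_\knn$ and $(y_k)_\knn$ be given by \eqref{eq:APG}. Set
$\delta_k:=\Phi(x_k)$, which is finite for $k\ge1$, set $r_k:=r(y_k)$, and define
\begin{subequations}
\begin{align}
z_0&:=x_0, & z_{k+1}&:=x_k+t_k(x_{k+1}-x_k),\\
\eps_0&:=0, & \eps_{k+1}&:=t_k^2-t_{k+1}^2+t_{k+1}\ge0,\\
E_0(v)&:=\norm{x_0-v}^2, & E_{k+1}(v)&:=t_k^2\delta_{k+1}+\norm{z_{k+1}-v}^2.
\end{align}
\end{subequations}
With this notation,
\begin{equation}\label{eq:xyz}
y_k=\big(1-\tfrac1{t_k}\big)x_k+\tfrac1{t_k}z_k,\qquad
x_{k+1}=\big(1-\tfrac1{t_k}\big)x_k+\tfrac1{t_k}z_{k+1}.
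\end{equation}
The next lemma is the usual energy estimate \cite{BT,ChD}, written for an
arbitrary test point. The bound on $x_k$ is also in \cite{BFN,MNPV}. We agree
that $0\cdot\infty=0$.

\begin{lemma}\label{lem:energy}
Let $v\in X$, $\xb\in S$, $R\ge\norm{x_0-\xb}$ and $\knn$. Then
\begin{enumerate}
\item $E_{k+1}(v)+t_k^2\norm{r_k}^2\le
t_k^2\,\Phi\big((1-\frac1{t_k})x_k+\frac1{t_k}v\big)+\norm{z_k-v}^2$;
\item $E_{k+1}(v)+\eps_k\delta_k+t_k^2\norm{r_k}^2\le E_k(v)+t_k\Phi(v)$;
\item $\norm{z_k-\xb}\le R$, \ $\norm{x_k-\xb}\le R$, \
$t_k^2\delta_{k+1}\le R^2$, \ and \
$\sum_j\big(\eps_j\delta_j+t_j^2\norm{r_j}^2\big)\le R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Apply Fact~\ref{fact:pg}(i) to $y_k$ and the test point
$(1-\frac1{t_k})x_k+\frac1{t_k}v$, use \eqref{eq:xyz}, and multiply by $t_k^2$.
(ii): By convexity, the first term on the right of (i) is at most
$(t_k^2-t_k)\delta_k+t_k\Phi(v)$.
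(iii): Sum (ii) with $v=\xb$. For the bound on $x_k$, note that $x_k$ is a convex
combination of $z_0,\dots,z_k$ by \eqref{eq:xyz}.
\end{proof}

For a sequence $(w_k)_\knn$ of numbers or vectors, define its \emph{average} by
\begin{equation}\label{eq:hat}
\widehat w_0:=w_0,\qquad
\widehat w_{k+1}:=\big(1-\tfrac1{t_k}\big)\widehat w_k+\tfrac1{t_k}w_{k+1}.
\end{equation}
Thus $x_k=\widehat z_k$. For $j<k$, the term $\widehat w_k$ is a convex
combination of $\widehat w_j,w_{j+1},\dots,w_k$, with coefficients that depend
only on the parameter sequence. Put $\tau_k:=\widehat\sigma_k$.

\begin{lemma}\label{lem:tau}
For every $\knn$ we have $\tau_{k+1}-\tau_k\le4t_k$ and
$\sigma_{k+1}-\tau_{k+1}\ge\frac12(t_k^2-t_k)$.
\end{lemma}

\begin{proof}
Let $\gamma_k:=\sigma_{k+1}-\tau_k$. By \eqref{eq:hat},
\[
\tau_{k+1}-\tau_k=\frac{\gamma_k}{t_k},\qquad
\sigma_{k+1}-\tau_{k+1}=\big(1-\tfrac1{t_k}\big)\gamma_k,\qquad
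\gamma_{k+1}=t_{k+1}+\big(1-\tfrac1{t_k}\big)\gamma_k .
\]
In view of \eqref{eq:t}, it suffices to show that
$\frac12t_k^2\le\gamma_k\le\max_{j\le k}t_j^2$. This holds for $k=0$ because
$\gamma_0=1$. Assume it for $k$. With $M:=\max_{j\le k+1}t_j$ we get
$\gamma_{k+1}\le M+(1-\frac1M)M^2=M^2$. Moreover,
$t_k^2-t_k\ge t_{k+1}^2-2t_{k+1}$: use \eqref{eq:t} if $t_k\le t_{k+1}$, and the
monotonicity of $t\mapsto t^2-t$ on $[1,+\infty[$ otherwise. Hence
$\gamma_{k+1}\ge t_{k+1}+\frac12(t_k^2-t_k)\ge\frac12t_{k+1}^2$.
\end{proof}

The proofs in \cite{JR,BFN} average the difference of the energies at two
minimizers. We average the energy at an arbitrary point.

\begin{theorem}\label{thm:fejer}
The sequence $(x_k)_\knn$ is $\Phi$-Fej\'er with weights $4t_k$ and initial
correction $0$.
\end{theorem}

\begin{proof}
Write $\widehat w_k=\sum_{j\le k}\lambda_{k,j}w_j$, and set
$\omega_k:=\sum_{j\le k}\lambda_{k,j}E_j(x_k)\ge0$. Then $\omega_0=0$. Since
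$x_k$ is the convex combination $\sum_j\lambda_{k,j}z_j$, every $v\in X$
satisfies
\[
\sum_{j\le k}\lambda_{k,j}E_j(v)=\norm{x_k-v}^2+\omega_k .
\]
To prove \eqref{eq:fejer} we may assume that $\Phi(v)<+\infty$. The sequence
$w_k:=E_k(v)-\sigma_k\Phi(v)$ is nonincreasing by Lemma~\ref{lem:energy}(ii).
Hence $\widehat w_k\ge w_k\ge w_{k+1}$, and \eqref{eq:hat} shows that
\[
\widehat w_k=\norm{x_k-v}^2+\omega_k-\tau_k\Phi(v)
\]
is nonincreasing as well. Lemma~\ref{lem:tau} finishes the proof.
\end{proof}

\section{The summability of the function values}
\label{sec:sum}

The cost of the sequence in Theorem~\ref{thm:fejer} is
$4\Phi(x_0)+4\Sigma(x_0)$, where
\begin{equation}
\Sigma(x_0):=\sum_{k\ge1}t_k\delta_k .
\end{equation}
We bound $\Sigma$ in two situations. The first adapts a known idea: flatness
conditions of the form $\gamma(F(x)-\mu)\le\scal{\nabla F(x)}{x-\xb}$ with
$\gamma>1$ are used to improve the energy estimate in \cite{ADR,AADR}.

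\begin{proposition}\label{prop:flat}
If $F$ is flat, then $\Sigma$ is bounded on bounded sets, for every parameter
sequence.
\end{proposition}

\begin{proof}
Let \eqref{eq:flat} hold for $\norm{x-\xb}\le\eta$, where $\eta>0$. Fix
$R\ge\eta$, and let $\norm{x_0-\xb}\le R$ and $k\ge1$. Set $s:=\eta/R$. By
Lemma~\ref{lem:energy}(iii), inequality \eqref{eq:flat} applies to
$\xb+s(x_k-\xb)$. Together with convexity it gives
\[
\Phi\big(\xb+\theta s(x_k-\xb)\big)\le
\kappa\theta\,\Phi\big(\xb+s(x_k-\xb)\big)\le\kappa\theta s\,\delta_k .
\]
The function $\psi(\lambda):=\lambda\delta_k-\Phi(\xb+\lambda(x_k-\xb))$ is
concave and nonnegative on $[0,1]$, and $\psi(\theta s)\ge c\delta_k$ with
$c:=(1-\kappa)\theta s\in\left]0,1\right[$. Concavity yields
$\psi(\lambda)\ge\lambda(1-\lambda)c\delta_k$ on $[0,1]$. Insert this, with
$\lambda=1-1/t_k$, into Lemma~\ref{lem:energy}(i):
\[
E_{k+1}(\xb)+\big(\eps_k+c(t_k-1)\big)\delta_k\le E_k(\xb).
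\]
If $t_k\ge\frac32$, then $t_k-1\ge t_k/3$. If $t_k\le\frac32$, then
$\eps_k\ge\frac14\ge t_k/6$. So the coefficient of $\delta_k$ is at least
$ct_k/6$, and $\Sigma(x_0)\le6R^2/c$.
\end{proof}

\begin{proposition}\label{prop:noncrit}
Let the parameter sequence be nondecreasing and noncritical. Then there is a
constant $\Gamma$, depending only on this sequence, such that
$\Sigma(x_0)\le\Gamma\dist^2(x_0,S)$ for every problem \eqref{eq:data} and every
$x_0\in X$.
\end{proposition}

\begin{proof}
The argument occupies Appendix~\ref{app:B}.
\end{proof}

When $\inf_{k\ge1}\eps_k/t_k>0$, as for PGM or in \cite{ChD,AC}, this is
immediate from Lemma~\ref{lem:energy}(iii). The difficulty is that
\eqref{eq:noncrit} allows $\eps_k$ to vanish on arbitrarily long runs of indices.

\section{Strong convergence in the general convex case}
\label{sec:strong}

\begin{proposition}\label{prop:equiv}
If $\Sigma$ is bounded on bounded sets, then APG is strongly convergent if and
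only if PGM is.
\end{proposition}

\begin{proof}
PGM is the case $t_k\equiv1$ of APG. There $\eps_k=1$ for $k\ge1$, so its
function $\Sigma$ is also bounded on bounded sets, by
Lemma~\ref{lem:energy}(iii). The two methods thus play symmetric roles. Suppose
that one of them is strongly convergent, and let $(x_k)_\knn$ be generated by the
other. By Theorem~\ref{thm:fejer}, $(x_k)_{k\ge1}$ is $\Phi$-Fej\'er with finite
cost. By Lemma~\ref{lem:energy}(iii), the points $x_m$ and the values
$\Phi(x_m)$, $m\ge1$, are bounded. So the first method, started at $x_m$,
produces a norm convergent $\Phi$-Fej\'er sequence with initial correction $0$
and with cost bounded independently of $m$. Corollary~\ref{cor:transfer} applies.
\end{proof}

The next lemma extends \cite[Proposition~2.5]{MNPV}, in the case of proximal
gradient operators, from affine $T$ to affine $S$.

\begin{lemma}\label{lem:limit}
If $S$ is an affine subspace, then $P_Sx_k=P_Sx_0$ for all $\knn$. This remains
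true when the $\alpha_k$ in \eqref{eq:APG} are arbitrary real numbers.
\end{lemma}

\begin{proof}
Let $y\in X$. The function $v\mapsto\norm{Ty-v}^2-\norm{y-v}^2$ is affine with
gradient $2(y-Ty)$, and it is nonpositive on $S$ by Fact~\ref{fact:pg}(i). Hence
$y-Ty\in(\parl S)^\perp$. By induction, $x_k-x_0$ and $y_k-x_0$ lie in
$(\parl S)^\perp$.
\end{proof}

\begin{theorem}[strong convergence of APG versus PGM]\label{thm:main}
Let $(t_k)_\knn$ be a parameter sequence.
\begin{enumerate}
\item Suppose that $F$ is flat, or that $(t_k)_\knn$ is nondecreasing and
noncritical. Then
\begin{equation}\label{eq:equiv}
\text{APG is strongly convergent}\quad\Longleftrightarrow\quad
\text{PGM is strongly convergent.}
\end{equation}
When both are, $(x_k)_\knn$ and $(y_k)_\knn$ have a common strong limit in $S$,
which equals $P_Sx_0$ if $S$ is affine.
\item If $(t_k)_\knn$ is nondecreasing, the following statements are equivalent.
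\begin{enumerate}[label=\textup{(\alph*)}]
\item $\limsup_k t_k^2/(t_0+\dots+t_k)<1$.
\item For all data \eqref{eq:X}--\eqref{eq:data}, $\Sigma$ is bounded on bounded
sets.
\item For all data \eqref{eq:X}--\eqref{eq:data}, the equivalence
\eqref{eq:equiv} holds.
\item Whenever $X=\ell^2$, $g=0$ and PGM is strongly convergent, so is APG.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Propositions~\ref{prop:flat}, \ref{prop:noncrit} and~\ref{prop:equiv} give
\eqref{eq:equiv}. Since $\Sigma(x_0)$ is finite, $\delta_k\to0$, so the limit of
$(x_k)_\knn$ lies in $S$ by lower semicontinuity. It is also the limit of
$(y_k)_\knn$, because $0\le\alpha_k\le2$. If $S$ is affine, it is $P_Sx_0$ by
Lemma~\ref{lem:limit}.

(ii): Proposition~\ref{prop:noncrit} is (a)$\Rightarrow$(b),
Proposition~\ref{prop:equiv} is (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is
trivial. Theorem~\ref{thm:example} below, whose proof does not use this section,
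gives (d)$\Rightarrow$(a).
\end{proof}

Every criterion for the strong convergence of PGM now becomes one for APG. We
illustrate this with Okochi's weakening \cite{Okochi} of Bruck's evenness
condition \cite{Bruck}.

\begin{corollary}\label{cor:sym}
Let the hypothesis of Theorem~\ref{thm:main}\textup{(i)} hold. Suppose that there
are $\xb\in S$ and $c>0$ with $F(\xb-c(x-\xb))\le F(x)$ for all $x$ near $\xb$.
Then APG is strongly convergent.
\end{corollary}

\begin{proof}
We may take $\xb=0$. Let $p_k:=T^kp_0$. By Fact~\ref{fact:pg}(i), the sequences
$(\norm{p_k})$ and $(\Phi(p_k))$ are nonincreasing. Since $F(sx)\le F(x)$ for
$s\in[0,1]$, we can shrink $c$ so that $\Phi(-cp_k)\le\Phi(p_k)$ for all $k$.
Let $j<k$ and $v:=-cp_k$. For $j\le l<k$ we have $\Phi(v)\le\Phi(p_{l+1})$, and
Fact~\ref{fact:pg}(i) gives $\norm{p_{l+1}-v}\le\norm{p_l-v}$. Hence
\[
(1+c)^2\norm{p_k}^2\le\norm{p_j+cp_k}^2
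=(1+c)\norm{p_j}^2+c(1+c)\norm{p_k}^2-c\norm{p_j-p_k}^2 .
\]
That is, $c\norm{p_j-p_k}^2\le(1+c)(\norm{p_j}^2-\norm{p_k}^2)$. So PGM is
strongly convergent, and \eqref{eq:equiv} applies.
\end{proof}

In the next two results, $Y$ is a real Hilbert space, $A\colon X\to Y$ is bounded
and linear, and the parameter sequence is arbitrary.

\begin{corollary}[affine constraint, nonquadratic loss]\label{cor:affine}
Let $g=\iota_U$ with $U$ a closed affine subspace, and let $f=\varphi\circ A$,
where $\varphi\colon Y\to\RR$ is convex with a Lipschitz gradient. Suppose that
$\varphi$ is strongly convex near $A\xb$ for some $\xb\in S$. Then
$x_k\to P_Sx_0$ and $y_k\to P_Sx_0$ for every $x_0\in X$.
\end{corollary}

\begin{proof}
Optimality gives $\nabla f(\xb)\perp\parl U$. For $u\in\parl U$ we thus have
\[
F(\xb+u)-\mu=\varphi(A\xb+Au)-\varphi(A\xb)-\scal{\nabla\varphi(A\xb)}{Au}.
\]
So there are $0<c_1\le c_2$ such that this quantity is at most $c_2\norm{Au}^2$
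for all $u\in\parl U$, and at least $c_1\norm{Au}^2$ for all small
$u\in\parl U$. As $S$ is convex, it follows that $S=\xb+(\ker A\cap\parl U)$,
which is affine. With $\theta:=c_1/(2c_2)$ we obtain
\[
F(\xb\pm\theta u)-\mu\le\tfrac\theta2\big(F(\xb+u)-\mu\big)
\]
for all small $u\in X$; the right side is $+\infty$ if $u\notin\parl U$. The plus
sign shows that $F$ is flat, and the minus sign gives the hypothesis of
Corollary~\ref{cor:sym}. Theorem~\ref{thm:main}(i) identifies the limit.
\end{proof}

The choice $\varphi=\frac12\norm{\cdot-b}^2$ is \cite[Theorem~4.1]{BBGM}. The
robust loss $\varphi=\sqrt{1+\norm{\cdot-b}^2}$ is an example for which $T$ is in
general not affine.

\begin{corollary}[convex constraints]\label{cor:map}
Let $U\subseteq X$ and $V\subseteq Y$ be closed and convex, let
$\xb\in U\cap A^{-1}V$, and let $f=\frac12\dist^2(A(\cdot),V)$ and $g=\iota_U$.
Then \eqref{eq:equiv} holds. If $U-\xb$ and $V-A\xb$ are symmetric, then APG is
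strongly convergent.
\end{corollary}

\begin{proof}
Here $\mu=0$, and the convexity of $U$ and of $\dist(\cdot,V)$ gives
$F(\xb+\frac12(x-\xb))\le\frac14F(x)$. So $F$ is flat. Apply
Theorem~\ref{thm:main}(i), and Corollary~\ref{cor:sym} with $c=1$.
\end{proof}

\begin{remark}
For $A=\Id$ and $\beta=1$ we have $T=P_UP_V$. Hence \emph{every} pair of
intersecting closed convex sets on which alternating projections are not strongly
convergent, such as Hundal's \cite{Hundal}, is also a counterexample for FISTA.
In \cite{BTu} this is shown for one family of pairs by computing the iterates,
and there it holds for all nonnegative momentum coefficients.
\end{remark}

\section{APG with a critical parameter sequence}
\label{sec:example}

\begin{theorem}\label{thm:example}
Let $(t_k)_\knn$ be a critical parameter sequence, let $X=\ell^2$ with standard
basis $(e_n)_{n\in\NN}$, and let $g=0$ and $\beta=1$. Then there is $f$ as in
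\eqref{eq:data} such that
\begin{enumerate}
\item the APG sequence with $x_0=e_0$ does not converge strongly;
\item PGM is strongly convergent.
\end{enumerate}
\end{theorem}

We shall keep the gradient constant on long blocks of iterations. During block
$n$, the point $z_k$ moves from a multiple of $e_n$ to a multiple of $e_{n+1}$.
Criticality lets it do so with almost no loss of norm. The gradients are
differences of consecutive basis vectors, suitably scaled, as in the chain behind
Nesterov's lower bound \cite[Section~2.1.2]{Nest04}.

Along a subsequence we have $t_k^2/\sigma_{k+1}\to1$, and hence
$t_k\to+\infty$. Lemma~\ref{lem:tau} then gives
$\liminf_k\tau_k/\sigma_k\le\frac12$. Set $\eta_n:=2^{-n-5}$. We can choose
$0=k_0<k_1<\cdots$ inductively so that, with
$L_n:=\sigma_{k_{n+1}}-\sigma_{k_n}$,
\begin{equation}\label{eq:blocks}
\tau_{k_{n+1}}\le\big(\tfrac12+\eta_n\big)\sigma_{k_{n+1}},\qquad
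k_n\le\eta_nk_{n+1},\qquad L_n\le\eta_nL_{n+1}.
\end{equation}
Define sequences $\chi^m=(\chi^m_k)_\knn$ by setting, for $k_n\le k\le k_{n+1}$,
\[
\chi^{n+1}_k:=\frac{\sigma_k-\sigma_{k_n}}{L_n},\qquad
\chi^n_k:=1-\chi^{n+1}_k,\qquad \chi^m_k:=0\quad(m\ne n,n+1).
\]
Using the average \eqref{eq:hat}, put $b_n:=\widehat\chi^{\,n}_{k_{n+1}}$ and
$c_n:=\widehat\chi^{\,n+1}_{k_{n+1}}$. Define $\rho_n>0$ and $a_n\in X$ by
\begin{equation}\label{eq:rho}
\rho_0:=1,\qquad
\rho_{n+1}^2\,c_n\Big(1+\frac{L_n}{L_{n+1}}\Big)=\rho_n^2\,b_n,\qquad
a_n:=\frac{\rho_ne_n-\rho_{n+1}e_{n+1}}{L_n}.
\end{equation}
Finally, set $z_k:=\sum_m\rho_m\chi^m_ke_m$ and $x_k:=\widehat z_k$.

\begin{lemma}\label{lem:active}
For every $n\in\NN$,
\begin{enumerate}
\item $c_n>0$ and $b_n\ge\frac7{16}$, so that \eqref{eq:rho} is meaningful, and
$\rho_n\ge\frac34$;
\item $\scal{a_n}{x_k}\ge\max\{0,\scal{a_m}{x_k}\}$ whenever
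$k_n\le k\le k_{n+1}$ and $m\in\NN$.
\end{enumerate}
\end{lemma}

\begin{proof}
The details are in Appendix~\ref{app:C}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $K$ be the closed convex hull of $\{0,a_0,a_1,\dots\}$, and set
\[
f:=\tfrac12\norm{\cdot}^2-\tfrac12\dist^2(\cdot,K).
\]
Then $\nabla f=P_K$ is monotone and nonexpansive, and $\nabla f(0)=0$. So
\eqref{eq:data} holds, $0\in S$, and $T=\Id-P_K$.

(i): Define $y_k$ by \eqref{eq:xyz}. Then $y_0=x_0=e_0$ and
$y_{k+1}=x_{k+1}+\alpha_k(x_{k+1}-x_k)$. If $k_n\le k<k_{n+1}$, then
$z_{k+1}=z_k-t_ka_n$, and hence $y_k-a_n=x_{k+1}$. By
Lemma~\ref{lem:active}(ii), $\scal{u-a_n}{y_k-a_n}\le0$ for all $u\in K$. This
means that $P_Ky_k=a_n$, that is, $x_{k+1}=Ty_k$. So $(x_k)_\knn$ is the APG
sequence issued from $e_0$. It does not converge strongly, because
$e_n\rightharpoonup0$ while
\[
\scal{x_{k_{n+1}}}{e_n}=\rho_nb_n\ge\tfrac{21}{64}\qquad(n\in\NN).
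\]

(ii): By Lemma~\ref{lem:energy}(iii), $\rho_n=\norm{z_{k_n}}\le1$. Since
$L_n\to+\infty$, we get $a_n\to0$. The convex set
$\{\sum_n\lambda_na_n\mid\lambda_n\ge0,\ \sum_n\lambda_n\le1\}$ is therefore
compact, and so it equals $K$. Let $p_0\in X$, let $p_i:=T^ip_0$, and write
\[
p_i-p_{i+1}=P_Kp_i=\sum_n\lambda_{i,n}a_n
\]
with such coefficients. If $\lambda_{i,n}>0$, then the projection inequality,
tested at $P_Kp_i-\lambda_{i,n}a_n\in K$, gives $\scal{a_n}{p_{i+1}}\ge0$. If
$\lambda_{i,n}=0$, then $\scal{a_n}{p_{i+1}}\ge\scal{a_n}{p_i}$, because
$\scal{a_n}{a_m}\le0$ for $m\ne n$. By induction on $j$, it follows that
$\lambda_{i,n}>0$ implies $\scal{a_n}{p_j}\ge0$ for all $j>i$. Consequently
$\scal{p_i-p_j}{p_j}\ge0$ for $i<j$, which is the inequality
\[
\norm{p_i-p_j}^2\le\norm{p_i}^2-\norm{p_j}^2 .
\]
Thus $(\norm{p_i})_{i\in\NN}$ is nonincreasing and $(p_i)_{i\in\NN}$ is a Cauchy
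sequence.
\end{proof}

\appendix
\numberwithin{equation}{section}

\section{Appendix A}\label{app:A}

\begin{proof}[Proof of Fact~\ref{fact:pg}]
Write $p:=Ty$ and $r:=r(y)$. We have $\beta(y-p)-\nabla f(y)\in\partial g(p)$.
Hence $\beta r\in\partial F(p)$, which is (ii).

By \cite[Theorem~18.15]{BC}, $\tilde f:=\frac\beta2\norm{\cdot}^2-f$ is convex
with a $\beta$-Lipschitz gradient, and so
\[
\tilde f(p)\ge\tilde f(y)+\scal{\nabla\tilde f(y)}{p-y}
+\tfrac1{2\beta}\norm{\nabla\tilde f(y)-\nabla\tilde f(p)}^2 .
\]
Since $\nabla\tilde f(y)-\nabla\tilde f(p)=\beta r$, this is the first of the
three inequalities
\begin{align*}
f(p)&\le f(y)+\scal{\nabla f(y)}{p-y}+\tfrac\beta2\norm{p-y}^2
-\tfrac\beta2\norm r^2,\\
f(y)&\le f(v)+\scal{\nabla f(y)}{y-v},\\
g(p)&\le g(v)+\scal{\beta(y-p)-\nabla f(y)}{p-v}.
\end{align*}
The other two are subgradient inequalities. Adding all three and using
$2\scal{y-p}{p-v}+\norm{p-y}^2=\norm{y-v}^2-\norm{p-v}^2$ gives (i).
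\end{proof}

\section{Appendix B}\label{app:B}

\begin{proof}[Proof of Proposition~\ref{prop:noncrit}]
Set $R:=\dist(x_0,S)$ and
\[
d_k:=\norm{x_{k+1}-x_k}^2,\qquad W_k:=\delta_{k+1}+d_k,\qquad
m_k:=\max\{\delta_k,\delta_{k+1}\}.
\]
Lemma~\ref{lem:energy}(iii) gives
\begin{equation}\label{eq:W}
t_k^2W_k=E_{k+1}(x_k)\le5R^2 .
\end{equation}
Because $(t_k)_\knn$ is nondecreasing, we also have $\eps_k\le t_k$ and
$0\le\alpha_k\le1-1/t_{k+1}$.

\smallskip\noindent
\textsc{Claim 1:} $(W_k)_\knn$ is nonincreasing and
$\sum_{k\ge1}\eps_km_k\le16R^2$.

Fact~\ref{fact:pg}(i) with $(y,v)=(y_{k+1},x_{k+1})$ yields
$W_{k+1}\le\delta_{k+1}+\alpha_k^2d_k\le W_k-d_k/t_{k+1}$. Using \eqref{eq:W} and
$t_{k+1}\le2t_k$, we deduce that
\[
d_k\le t_kW_k-t_{k+1}W_{k+1}+(t_{k+1}-t_k)W_k
\le t_kW_k-t_{k+1}W_{k+1}+10R^2\Big(\frac1{t_k}-\frac1{t_{k+1}}\Big).
\]
Hence $\sum_kd_k\le15R^2$. By Fact~\ref{fact:pg}(ii),
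$m_k\le\delta_k+2\norm{r_k}\sqrt{d_k}$, and so
$\eps_km_k\le\eps_k\delta_k+t_k^2\norm{r_k}^2+d_k$. The claim now follows from
Lemma~\ref{lem:energy}(iii).

\smallskip\noindent
\textsc{Claim 2:} If $1\le j<k$, then
\begin{equation}\label{eq:two}
t_k^2W_k+t_jd_j\le t_j^2W_j+(\sigma_{k+1}-\sigma_{j+1})\max\{m_j,m_k\}.
\end{equation}

There is $i\in\{j+1,\dots,k\}$ with $\norm{z_i-x_k}\le\norm{z_i-x_{j+1}}$. This
is trivial if $x_k=x_{j+1}$. Otherwise the open half-space
$\{u\mid\norm{u-x_{j+1}}<\norm{u-x_k}\}$ contains $x_{j+1}$ but not $x_k$. Since
$x_k$ is a convex combination of $x_{j+1},z_{j+2},\dots,z_k$, one of these $z_i$
lies outside it. For this $i$ we have $E_i(x_k)\le E_i(x_{j+1})$. Summing
Lemma~\ref{lem:energy}(ii), first with $v=x_k$ and then with $v=x_{j+1}$, gives
\begin{align*}
t_k^2W_k=E_{k+1}(x_k)&\le E_i(x_k)+(\sigma_{k+1}-\sigma_i)\delta_k\\
&\le E_{j+1}(x_{j+1})+(\sigma_i-\sigma_{j+1})\delta_{j+1}
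+(\sigma_{k+1}-\sigma_i)\delta_k .
\end{align*}
As $E_{j+1}(x_{j+1})=t_j^2\delta_{j+1}+(t_j-1)^2d_j\le t_j^2W_j-t_jd_j$, we
obtain \eqref{eq:two}.

\smallskip
We now use \eqref{eq:noncrit}. Since $\sum_{j\le k}\eps_j=\sigma_{k+1}-t_k^2$,
there are $c\in\left]0,1\right]$ and $k_0\ge1$ such that
\[
c\,\sigma_k\le\sum_{j<k}\eps_j\le\sigma_k\qquad(k\ge k_0).
\]
Let $k_{n+1}$ be the least index with $\sigma_{k_{n+1}}\ge2\sigma_{k_n}/c$. Set
$\ell_n:=\sigma_{k_n}$, $I_n:=\{k_n,\dots,k_{n+1}-1\}$ and $q:=6/c$. Because
$\sigma_{k+1}\le3\sigma_k$ for $k\ge1$, we have
\[
\ell_{n+1}\le q\ell_n\qquad\text{and}\qquad
\sum_{j\in I_n}\eps_j\ge c\ell_{n+1}-\ell_n\ge\ell_n .
\]
Define
\[
B_n:=\sum_{j\in I_n}\eps_jm_j,\qquad
J_n:=\{j\in I_n\mid m_j\le2B_n/\ell_n\},\qquad J:=\bigcup_nJ_n .
\]
Markov's inequality gives $\sum_{j\in I_n\setminus J_n}\eps_j\le\ell_n/2$; this
sum vanishes if $B_n=0$. Hence
\begin{equation}\label{eq:mass}
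\sum_{j\in J_n}\eps_j\ge\ell_n/2,
\end{equation}
and in particular $J_n\ne\varnothing$.

Apply \eqref{eq:two} to each $j\in J$ and its successor $k$ in $J$. If
$j\in J_n$, then $k\in J_n\cup J_{n+1}$, so
$\max\{m_j,m_k\}\le2(B_n+B_{n+1})/\ell_n$. As $j$ runs through $J_n$, the
differences $\sigma_{k+1}-\sigma_{j+1}$ add up to at most
$\ell_{n+2}\le q^2\ell_n$. Telescoping, and using \eqref{eq:W} and Claim~1, we
get
\[
\sum_{j\in J}t_jd_j\le5R^2+2q^2\sum_n(B_n+B_{n+1})\le(5+64q^2)R^2 .
\]
Since $\eps_jW_j\le\eps_jm_j+t_jd_j$, it follows that
$\sum_{j\in J}\eps_jW_j\le(21+64q^2)R^2$.

If $k\in I_{n+1}$ and $j\in J_n$, then $\delta_k\le W_{k-1}\le W_j$ by Claim~1.
With \eqref{eq:mass}, this yields
\[
\sum_{k\in I_{n+1}}t_k\delta_k\le q^2\ell_n\min_{j\in J_n}W_j
\le2q^2\sum_{j\in J_n}\eps_jW_j .
\]
For $1\le k<k_1$ we use $t_k\delta_k\le2t_{k-1}^2\delta_k\le2R^2$. Altogether,
$\Sigma(x_0)\le\big(2k_1+2q^2(21+64q^2)\big)R^2$, where $k_1$ and $q$ depend only
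on the parameter sequence.
\end{proof}

\section{Appendix C}\label{app:C}

\begin{proof}[Proof of Lemma~\ref{lem:active}]
(i): We have $c_n>0$ because $\chi^{n+1}\ge0$ and $\chi^{n+1}_{k_{n+1}}=1$. For
$k\le k_{n+1}$ we have $\chi^{n+1}_k\le\sigma_k/\sigma_{k_{n+1}}$, so
$c_n\le\frac12+\eta_n$ by \eqref{eq:blocks}. The sequence
$1-\chi^n-\chi^{n+1}$ takes values in $[0,1]$ and vanishes for
$k_n\le k\le k_{n+1}$. Since $t_j\le j+1$, it follows that
\begin{equation}\label{eq:rest}
1-b_n-c_n\le\prod_{j=k_n}^{k_{n+1}-1}\Big(1-\frac1{t_j}\Big)
\le\frac{k_n}{k_{n+1}}\le\eta_n .
\end{equation}
Thus $b_n\ge\frac12-2\eta_n\ge\frac7{16}$, and
\begin{equation}\label{eq:ratio}
\frac{\rho_{n+1}^2}{\rho_n^2}\ge\frac{1-4\eta_n}{(1+2\eta_n)(1+\eta_n)}
\ge1-7\eta_n\ge\frac{25}{32}.
\end{equation}
Hence $\rho_n^2\ge1-7\sum_j\eta_j=\frac9{16}$.

(ii): For all $n$ and $k$,
\[
\scal{a_n}{x_k}=\frac{\rho_n^2\,\widehat\chi^{\,n}_k
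-\rho_{n+1}^2\,\widehat\chi^{\,n+1}_k}{L_n}.
\]
As $\widehat\chi^{\,n+2}_{k_{n+1}}=0$, the definition \eqref{eq:rho} says that
\begin{equation}\label{eq:tie}
\scal{a_n}{x_{k_{n+1}}}=\scal{a_{n+1}}{x_{k_{n+1}}}
=\frac{\rho_{n+1}^2c_n}{L_{n+1}}>0 .
\end{equation}
By \eqref{eq:rest},
$\widehat\chi^{\,n}_{k_{n+2}}\le1-b_{n+1}-c_{n+1}\le\frac1{64}$. By (i) and
\eqref{eq:ratio}, $\rho_{n+1}^2b_{n+1}>\frac1{64}\rho_n^2$. So
$\scal{a_n}{x_{k_{n+2}}}<0$. Since $\scal{a_n}{z_k}=0$ for $k\ge k_{n+2}$, we
conclude that
\begin{equation}\label{eq:late}
\scal{a_n}{x_k}\le0\qquad(k\ge k_{n+2}).
\end{equation}

Fix $n$ and set $w_k:=\scal{a_n-a_{n+1}}{z_k}$, so that
$\widehat w_k=\scal{a_n-a_{n+1}}{x_k}$. On each block, $w_k$ is an affine
function of $\sigma_k$, and
\[
w_{k_m}=0\ \ (m<n),\qquad w_{k_n}>0,\qquad w_{k_{n+1}}<0,\qquad w_{k_{n+2}}>0 .
\]
Moreover, $\widehat w_{k_{n+1}}=0$ and $\widehat w_{k_{n+2}}<0$, by
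\eqref{eq:tie} and \eqref{eq:late}.

Suppose that $\widehat w_k<0$ for some $k\le k_{n+1}$. Then $w_i<0$ for some
$i\le k$, and hence $w_l<0$ for $i\le l\le k_{n+1}$. Now $\widehat w_{k_{n+1}}$
is a convex combination of $\widehat w_k,w_{k+1},\dots,w_{k_{n+1}}$, so it is
negative, a contradiction. Suppose next that $\widehat w_k>0$ for some $k$ with
$k_{n+1}\le k\le k_{n+2}$. Then $w_i>0$ for some $i$ with $k_{n+1}<i\le k$, and
hence $w_l>0$ for $i\le l\le k_{n+2}$. This forces $\widehat w_{k_{n+2}}>0$,
again a contradiction. We have shown, for every $n$, that
\begin{align}
\scal{a_n}{x_k}&\ge\scal{a_{n+1}}{x_k}&&(k\le k_{n+1}),\label{eq:early}\\
\scal{a_n}{x_k}&\le\scal{a_{n+1}}{x_k}&&(k_{n+1}\le k\le k_{n+2}).\label{eq:mid}
\end{align}

Now let $k_n\le k\le k_{n+1}$. By \eqref{eq:early}, the sequence
$(\scal{a_m}{x_k})_{m\ge n}$ is nonincreasing, and it vanishes for $m\ge n+2$.
This proves $\scal{a_n}{x_k}\ge0$ and settles the case $m\ge n$. The case $m=n-1$
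follows from \eqref{eq:mid}, and the case $m\le n-2$ from \eqref{eq:late}.
\end{proof}

\end{document}
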